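# Transport to Mixtures with Negative Weights

Claude

*Autonomous unpublished manuscript*

### Self-Decomposable, Stable and Gaussian Reference Distributions

**Abstract.** Quadrature rules for a reference distribution can be carried over to a mixture of its shifted and scaled copies by an ODE with closed-form right-hand side, due to Klebanov and Sullivan. If some mixture weights are negative, the construction needs its intermediate densities to stay positive, which was known for shifted Gaussians. Under mild tail conditions, we determine all references for which this holds for every target. With shifts alone, they are the self-decomposable distributions. With shifts and scalar scalings, they are the strictly 1-stable (Cauchy) distributions, so the Gaussian is excluded. With matrix scalings in dimension $d\ge2$, there are none. Our main result allows each component to follow any other path, given by a regular but possibly nonlinear function of its parameters. A positivity-preserving rule of this kind exists for scalar scalings if and only if the reference is stable, and for matrix scalings if and only if it is Gaussian. Otherwise, the negative mass of the intermediate densities is unbounded over the targets.

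**Keywords.** Quasi-Monte Carlo • self-decomposability • signed mixtures • stable distributions • transport maps

**2020 Mathematics Subject Classification.** 60E07 • 62B15 • 62E10 • 65C05 • 65D32

## 1. Introduction

When a target distribution $\mathbb P_{\rm tar}$ is written as a linear combination of simple distributions, the coefficients need not all be positive. Such *signed mixtures* arise in kernel estimation of conditional densities (Schuster et al., 2020) and as squared mixture models (Loconte et al., 2024). They make the computation of $\mathbb E_{\mathbb P_{\rm tar}}[f]$ harder in several ways:

- one cannot sample by first drawing a component index;
- rejection sampling has a discontinuous acceptance step, which suits neither quasi-Monte Carlo (QMC) points nor sparse grids;
- integrating each component separately becomes expensive when there are many of them.

A transport map avoids these difficulties. Klebanov and Sullivan (2023) construct one for mixtures of shifted and scaled copies of a reference distribution $\mathbb P_{\rm ref}$. All components start at $\mathbb P_{\rm ref}$, their parameters move linearly to the final values, and the weights stay fixed. The resulting path of densities $\rho_t$ has a closed-form velocity field.

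With negative weights, $\rho_t$ may change sign even though $\rho_0$ and $\rho_1$ are positive. Klebanov and Sullivan show that this cannot happen for Gaussian components that are shifted but not scaled. We ask the following question.

> For which reference distributions does this transport tolerate negative weights, and when can a failure be repaired by moving the components along different paths?

The table lists the references for which positivity holds for every target.

| Components | Linear paths (Theorem 4.2) | Some regular rule for the paths (Theorem 4.6) |
|---|---|---|
| shifts | self-decomposable | not classified here |
| shifts and scalar scalings | strictly 1-stable | stable |
| shifts and matrix scalings, $d\ge2$ | none | Gaussian |

Each condition is sufficient by a short convolution argument. The contribution of this paper is their necessity, above all in the last column. There, the path of a component may depend nonlinearly on both its centre and its scale, and no symmetry or moment condition is placed on the reference. For example, a Student distribution other than the Cauchy tolerates negative weights under shifts, but no regular rule makes it tolerate them once scalings are added.

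**Remark 1.1.** Positivity by itself is easy to arrange, since one can take the law of $tY+(1-t)X$ with independent $Y\sim\mathbb P_{\rm tar}$ and $X\sim\mathbb P_{\rm ref}$. In general, however, the components then become convolutions, and the velocity field involves $d$-dimensional integrals. We require every component to remain a shifted and scaled copy of the reference, which is what gives the ODE its closed form.

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 contains the two classification theorems, and Section 5 draws a consequence for quadrature. Section 6 lists open questions. The main result is proved in Appendix A.

## 2. Related Work

The transport of Klebanov and Sullivan (2023) has been used for filtering by Klebanov et al. (2026). QMC with learned transport maps is analysed by Liu (2024) and Zeng and Chen (2026). Robert and Stoehr (2024) simulate signed mixtures by pairing components and using rejection. Liao et al. (2026) study rectified flow for signed combinations of targets, with a Gaussian source. These works do not classify the reference distributions that admit negative weights. Interpolation by independent noise, as in Remark 1.1, is standard (Kim and Milman, 2012; Lipman et al., 2023), and we claim no novelty for it.

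The closest mathematical relatives of our results concern the comparison of statistical experiments. It is classical that a location experiment can be turned into every noisier rescaling of itself by a Markov kernel exactly when the noise is self-decomposable (Stone, 1961; Lehmann, 1988). Theorem 4.2(a) reaches the same class from a weaker hypothesis, in which only finite mixtures are tested and no kernel is given. Proposition 4.1 is an analogue of the randomisation criterion of that theory (Torgersen, 1991).

Knight (1976) characterises the Cauchy type by projective invariance, and Letac (1977) determines the functions that preserve it. Parthasarathy and Schmidt (1975) characterise Gaussian laws by stability under the full linear group. These results start from a given group or a given distribution. In Theorem 4.6, both the distribution and the transformations are unknown. One step of its proof borrows the elimination argument behind the Darmois–Skitovich theorem (Kagan et al., 1973).

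## 3. Transport Along Signed Mixtures: Background

Throughout, $\mathbb P_{\rm ref}$ has a strictly positive density $\rho\in C^1(\mathbb R^d)$ that tends to zero at infinity. The random vectors $X,X'$ are independent with this law, and $\phi$ is their characteristic function. We use three parameter sets:

$$
\Theta_{\rm shift}=\mathbb R^d\times\{\mathrm{Id}\},\qquad
\Theta_{\rm scal}=\mathbb R^d\times\{\sigma\,\mathrm{Id}\mid\sigma>0\},\qquad
\Theta_{\rm mat}=\mathbb R^d\times\mathbf S^d_{++}.
$$

Here $\mathbf S^d_{++}$ is the set of symmetric positive definite matrices. Let $\Theta$ be one of these sets and $\overline\Theta$ its closure. For $\theta=(a,A)\in\overline\Theta$, let $P_\theta$ be the law of $a+AX$. For $\theta\in\Theta$, its density is denoted by $\rho_\theta$. In particular, $P_{y,0}$ is the point mass at $y$.

**Definition 3.1.** A *target* is a strictly positive probability density of the form

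$$
\rho_{\rm tar}=\sum_{j=1}^Jw_j\rho_{\theta_j},\qquad J\in\mathbb N,\quad w_j\in\mathbb R,\quad\theta_j\in\Theta .
$$

**Definition 3.2.** A *scheme* is a continuous map $\psi\colon[0,1]\times\overline\Theta\to\overline\Theta$ such that $\psi_t(\Theta)\subseteq\Theta$, $\psi_0\equiv(0,\mathrm{Id})$ and $\psi_1$ is the identity. On $\Theta_{\rm scal}$ and $\Theta_{\rm mat}$, we write

$$
\psi_t(y,0)=(m_t(y),S_t(y)).
$$

We call the scheme *regular* if $m_t$ and $S_t$ are $C^2$ in $y$ and their first derivatives in $y$ are continuous in $(t,y)$.

Klebanov and Sullivan use the *linear scheme*

$$
\psi_t(a,A)=\big(ta,\;tA+(1-t)\mathrm{Id}\big),\tag{3.1}
$$

which is regular. Given any scheme and a target, set $(a_{j,t},A_{j,t})=\psi_t(\theta_j)$, $\rho_{j,t}=\rho_{\psi_t(\theta_j)}$ and $\rho_t=\sum_jw_j\rho_{j,t}$. If the paths are $C^1$ in $t$, the associated ODE is

$$
\dot x=v_t(x),\qquad
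v_t=\frac1{\rho_t}\sum_jw_j\rho_{j,t}v_{j,t},\qquad
v_{j,t}(x)=\dot a_{j,t}+\dot A_{j,t}A_{j,t}^{-1}(x-a_{j,t}).\tag{3.2}
$$

The next statement is essentially their Theorem 5.1. We remove its first moment assumption, which would exclude the Cauchy distribution.

**Proposition 3.3.** *Suppose that the paths are $C^1$ in $t$ and that $\rho_t>0$ for all $t\in[0,1]$. Then (3.2) has a solution on $[0,1]$ for almost every initial point, and its flow $\Phi_t$ pushes $\mathbb P_{\rm ref}$ forward to $\rho_t\,\mathrm dx$.*

**Proof.** The point $a_{j,t}+A_{j,t}X$ has density $\rho_{j,t}$ and moves with velocity $v_{j,t}$. By linearity, $\partial_t\rho_t=-\operatorname{div}(\rho_tv_t)$. Moreover, $|v_t|\rho_t\le C(1+|x|)\sum_j|w_j|\rho_{j,t}$, so Theorem A.1(i) applies. Integral curves are unique because $v_t$ is locally Lipschitz, uniformly in $t$. ∎

If $\rho_t$ is negative somewhere, it is not the pushforward of $\mathbb P_{\rm ref}$ under any map. This motivates the following definition.

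**Definition 3.4.** A map $\psi\colon\Theta\to\Theta$ *preserves positivity* if, for all finite sums,

$$
\sum_jw_j\rho_{\theta_j}\ge0\quad\Longrightarrow\quad\sum_jw_j\rho_{\psi(\theta_j)}\ge0 .
$$

A scheme preserves positivity if every $\psi_t$ does. The *negative mass* $\operatorname{neg}(\psi)$ is the supremum of $\int\big(\sum_jw_j\rho_{\psi(\theta_j)}\big)^-\mathrm dx$ over all targets.

Adding $\varepsilon\rho$ and normalising turns any non-negative sum into a target. Hence $\psi$ preserves positivity if and only if $\operatorname{neg}(\psi)=0$.

**Assumption 3.5 (Tail conditions).**

- **(T1)** There is $C>0$ such that, for every $R>0$ and all sufficiently large $|y|$,
$$\rho(y)\le C\sum_{i=1}^d\big(\rho(y+Re_i)+\rho(y-Re_i)\big).$$
- **(T2)** For all $r,\delta>0$,
$$\lim_{\lambda\to0}\ \sup\big\{\rho_{y,\lambda\mathrm{Id}}(x)/\rho(x)\ \big|\ |y|\le r,\ |x-y|\ge\delta\big\}=0.$$

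**Example 3.6.** Suppose that $\rho$ lies between two positive multiples of $h(\|x\|)$. Here $\|\cdot\|$ is an $\ell^p$-norm, $h$ is positive and continuous, and $s^{d+\varepsilon}h(s)$ is eventually non-increasing for some $\varepsilon>0$. Moving the largest coordinate of $y$ towards zero gives (T1). The supremum in (T2) is $O(\lambda^\varepsilon)$, because $1+|x|\le C|x-y|$ there. This covers the standard Gaussian, Student, Cauchy, logistic and exponential power densities.

**Remark 3.7.** Some tail condition is needed for the necessity statements below. Let $d=1$, let $\chi\ge0$ be a smooth bump function with $\chi(0)=1$, and take

$$
\rho(x)\propto(1+x^2)^{-1}\Big(1+\sum_n n\,\chi\big(n(x-n!)\big)\Big).
$$

In a sum with distinct parameters $(a_j,\sigma_j)$, the $j$-th component dominates all others at $a_j+\sigma_jn!$ as $n\to\infty$. No target then has a negative weight, so every scheme preserves positivity.

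## 4. Positivity of the Intermediate Densities

We recall three classes of distributions (Sato, 1999). The law of $X$ is *self-decomposable* if, for each $t\in(0,1)$, $X\overset{\rm d}=tX+W_t$ for some $W_t$ independent of $X$. It is *stable* if, for each $\sigma>0$, $\sigma X+X'\overset{\rm d}=b+cX$ for some $b\in\mathbb R^d$ and $c>0$. In that case $c=(1+\sigma^\alpha)^{1/\alpha}$ for an index $\alpha\in(0,2]$. The law is *strictly stable* if $b$ is always zero. For $d=1$, the non-degenerate strictly 1-stable laws are the Cauchy laws.

When scalings are available, a map that preserves positivity is determined by its action on point masses.

**Proposition 4.1 (Markov representation).** *Assume (T2) and let $\Theta$ be $\Theta_{\rm scal}$ or $\Theta_{\rm mat}$. Let $\psi\colon\overline\Theta\to\overline\Theta$ be continuous with $\psi(\Theta)\subseteq\Theta$. The following are equivalent:*

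1. *$\psi$ preserves positivity;*
2. *$\operatorname{neg}(\psi)<\infty$;*
3. *for every $\theta\in\overline\Theta$,*
$$P_{\psi(\theta)}=\int P_{\psi(y,0)}\,P_\theta(\mathrm dy).\tag{4.1}$$

**Proof.** The implications (3) ⇒ (1) ⇒ (2) are immediate. Assume (2) and put $K=1+2\operatorname{neg}(\psi)$. Every non-negative sum $\sum_jw_j\rho_{\theta_j}$ then satisfies

$$
\Big\|\sum_jw_j\rho_{\psi(\theta_j)}\Big\|_{L^1}\le K\sum_jw_j.\tag{4.2}
$$

Fix a continuous function $0\le\eta<1$ supported in $\{|y|\le r\}$. As $\lambda\to0$, the convolution $(\eta\rho)*\rho_{0,\lambda\mathrm{Id}}$ tends uniformly to $\eta\rho$. For small $\lambda$, it is therefore strictly less than $\rho$ on $\{|x|\le r+1\}$.

Partition $\{|y|\le r\}$ into finitely many cells of diameter at most $\lambda$. Let $\mu_\lambda$ place the $\eta\rho$-mass of each cell at one of its points. If the partition is fine enough, then

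$$
\int\rho_{y,\lambda\mathrm{Id}}(x)\,\mu_\lambda(\mathrm dy)\le\rho(x)
$$

for $|x|\le r+1$. For small $\lambda$, (T2) gives the same inequality for all other $x$, since $\mu_\lambda$ has mass at most one.

Let $(a,A)\in\Theta$. Push this inequality forward by $x\mapsto a+Ax$ and apply (4.2). In the total variation norm,

$$
\Big\|P_{\psi(a,A)}-\int P_{\psi(a+Ay,\lambda A)}\,\mu_\lambda(\mathrm dy)\Big\|\le K\Big(1-\int\eta\rho\Big).
$$

As $\lambda\to0$, the integral on the left converges weakly to $\int P_{\psi(a+Ay,0)}\,\eta(y)\rho(y)\,\mathrm dy$. The bound persists by lower semicontinuity. Letting $\eta\uparrow1$ proves (4.1) on $\Theta$, and continuity extends it to $\overline\Theta$. ∎

### 4.1. The Linear Scheme

**Theorem 4.2 (Linear scheme).** *Assume (T1) in part (a) and (T2) in parts (b) and (c).*

- **(a)** *On $\Theta_{\rm shift}$, the scheme (3.1) preserves positivity if and only if $\mathbb P_{\rm ref}$ is self-decomposable.*
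- **(b)** *On $\Theta_{\rm scal}$, it preserves positivity if and only if $\mathbb P_{\rm ref}$ is strictly 1-stable.*
- **(c)** *On $\Theta_{\rm mat}$ with $d\ge2$, it never preserves positivity.*

*When positivity is preserved, $\rho_t>0$ for every target, so $\Phi_1$ is a transport map to $\mathbb P_{\rm tar}$. When it fails in (b) or (c), $\operatorname{neg}(\psi_t)=\infty$ for every $t\in(0,1)$.*

**Proof.** Fix $t\in(0,1)$.

(a) Suppose that $X\overset{\rm d}=tX+W_t$. Then $\rho_t$ is the convolution of $t^{-d}\rho_1(\cdot/t)$ with the law of $W_t$. It inherits non-negativity, and also strict positivity, from $\rho_1$. This is the argument that Klebanov and Sullivan give for the Gaussian.

Conversely, suppose that $\psi_t$ preserves positivity, and let $q(x)=t^d\rho(tx)$ be the density of $X/t$. For a finite set $F\subset\mathbb Q^d$, consider sums with centres $-b$, $b\in F$, and evaluate their images at the origin. This gives

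$$
\sum_{b\in F}w_b\,\rho(b-y)\ge0\ \text{ for all }y\quad\Longrightarrow\quad\sum_{b\in F}w_b\,q(b)\ge0.
$$

By the separation theorem in $\mathbb R^F$, the vector $q|_F$ lies in the closed convex cone generated by the vectors $\rho(\cdot-y)|_F$. Exhausting $\mathbb Q^d$, we find finite measures $\nu_n\ge0$ with $\rho*\nu_n\to q$ pointwise on $\mathbb Q^d$.

Since $\rho$ is positive and continuous, the $\nu_n$ are uniformly bounded on compact sets. Pass to a vaguely convergent subsequence with limit $\nu$. Then $\rho*\nu\le q$ on $\mathbb Q^d$.

For the reverse inequality, fix $b\in\mathbb Q^d$ and $R\in\mathbb N$. Split the integral $\rho*\nu_n(b)$ at a large closed ball. Using vague convergence inside the ball and (T1) outside it,

$$
q(b)\le\rho*\nu(b)+C\sum_i\big(q(b+Re_i)+q(b-Re_i)\big).
$$

The last sum vanishes as $R\to\infty$, so $\rho*\nu=q$ on $\mathbb Q^d$. Fatou's lemma gives $\rho*\nu\le q$ everywhere, so $\nu$ is finite. Then $\rho*\nu$ is continuous and equals $q$. Thus $X/t\overset{\rm d}=X+W$ with an independent $W\sim\nu$, which proves self-decomposability.

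(b) After division by $1-t$ and a rescaling of $A$, condition (4.1) becomes

$$
(A+\mathrm{Id})X\overset{\rm d}=AX+X'\quad\text{for all admissible }A.\tag{4.3}
$$

For scalar $A$, this is strict 1-stability. If it holds, $\rho_t$ is the density of $tY+(1-t)X'$ with an independent $Y\sim\mathbb P_{\rm tar}$, and so is strictly positive.

(c) Suppose that (4.3) holds for all $A\in\mathbf S^d_{++}$. Whenever $\xi\cdot\xi'>0$, some such $A$ maps $\xi$ to $\xi'$. By continuity,

$$
\phi(\xi+\xi')=\phi(\xi)\phi(\xi')\quad\text{whenever }\xi\cdot\xi'\ge0.
$$

In particular $\phi(\xi)=\phi(2^{-n}\xi)^{2^n}$, so $\phi$ has no zeros. The even function $g=-\log|\phi|$ then satisfies

$$
2g(e_1)=g(2e_1)=g(e_1+e_2)+g(e_1-e_2)=2g(e_1)+2g(e_2).
$$

Hence $|\phi(e_2)|=1$, which is impossible for a law with a density.

The statement about negative mass follows from Proposition 4.1. ∎

**Example 4.3.** Student distributions are self-decomposable (Halgreen, 1979), so the ODE applies unchanged to their signed location mixtures. Densities proportional to $\exp(-|x|^p)$ with $p>1$ and $p\ne2$ have tails that are too light for infinite divisibility (Sato, 1999, Theorem 26.1). They are therefore not self-decomposable, and positivity already fails for shifts.

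**Example 4.4.** For the Gaussian, three components suffice to exhibit the failure in (b). Let $d=1$, $\mathbb P_{\rm ref}=\mathcal N(0,1)$ and

$$
\mathbb P_{\rm tar}=5\,\mathcal N(0,1)-2\,\mathcal N(-0.48,0.6^2)-2\,\mathcal N(0.48,0.6^2).
$$

Since $\cosh u\le e^{u^2/2}$,

$$
\frac{\rho_{\rm tar}(x)}{\rho(x)}=5-\frac{20}3e^{-0.32}e^{-8x^2/9}\cosh\frac{4x}3\ \ge\ 5-\frac{20}3e^{-0.32}>0.15.
$$

At $t=5/6$, the two negative components have centres $\pm0.4$ and standard deviation $2/3$. Thus $\sqrt{2\pi}\,\rho_t(0)=5-6e^{-0.18}<0$.

**Remark 4.5.** This failure needs shifts and scalings together. Centred sums of $\mathcal N(0,\sigma_j^2\mathrm{Id})$ stay non-negative under (3.1). Indeed, up to a common dilation, the scheme adds a constant $c$ to each $\sigma_j$. With $\lambda=\sigma^{-2}$ and $u=|x|^2/2$, it replaces $\lambda^{d/2}e^{-\lambda u}$ by $\lambda^{d/2}G_u(\lambda)$, where

$$
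G_u(\lambda)=(1+c\sqrt\lambda)^{-d}\exp\big(-u\lambda(1+c\sqrt\lambda)^{-2}\big).
$$

The derivative of $\lambda(1+c\sqrt\lambda)^{-2}$ is the completely monotone function $(1+c\sqrt\lambda)^{-3}$. Hence $G_u$ is completely monotone. By Bernstein's theorem, it is a positive mixture of the functions $e^{-\lambda u'}$ with $u'\ge0$, which proves the claim.

### 4.2. Arbitrary Schemes

We now ask whether a different choice of paths can restore positivity.

**Theorem 4.6 (Arbitrary schemes).** *Assume (T2).*

- **(a)** *A regular positivity-preserving scheme on $\Theta_{\rm scal}$ exists if and only if $\mathbb P_{\rm ref}$ is stable.*
- **(b)** *For $d\ge2$, a regular positivity-preserving scheme on $\Theta_{\rm mat}$ exists if and only if $\mathbb P_{\rm ref}$ is Gaussian.*

*If the respective condition fails, every regular scheme has $\operatorname{neg}(\psi_t)=\infty$ for some $t$.*

**Proof.** See Appendix A. ∎

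The idea is as follows. By (4.1), $\psi_t$ acts through the random map $y\mapsto m_t(y)+S_t(y)X'$. This map has no noise at $t=1$ and is pure noise at $t=0$. Magnifying it near a point where noise first appears turns it into an independent sum, and this forces stability or normality. It remains to rule out noise that enters from infinity or through critical points of $m_t$. A unique continuation argument does this.

For a strictly $\alpha$-stable reference with scalar scalings, and for $\mathcal N(0,\mathrm{Id})$ with matrix scalings and $\alpha=2$, the scheme constructed in the proof is

$$
\psi_t(a,A)=\Big(ta,\ \big(t^\alpha A^\alpha+(1-t^\alpha)\mathrm{Id}\big)^{1/\alpha}\Big).\tag{4.4}
$$

The linear scheme is the case $\alpha=1$. If $\alpha<1$, we replace $t$ by $t^{1/\alpha}$ to make the paths $C^1$.

**Corollary 4.7.** *In these cases, the ODE (3.2) with the scheme (4.4) transports $\mathbb P_{\rm ref}$ to every target.*

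**Proof.** Before any change of time, $\rho_t$ is the density of $tY+(1-t^\alpha)^{1/\alpha}X'$ with an independent $Y\sim\mathbb P_{\rm tar}$. It is strictly positive, so Proposition 3.3 applies. ∎

For the Gaussian, (4.4) gives $v_t=(x+\nabla\log\rho_t)/t$. This is the flow of Kim and Milman (2012), up to a change of time.

**Remark 4.8.** Positivity-preserving schemes can be far from linear. For the standard Cauchy density on $\mathbb R$, identify $(a,\sigma)$ with $a+i\sigma$. By the Poisson formula, (4.1) holds for every holomorphic self-map of the upper half-plane that extends continuously to the real axis; compare Letac (1977). Theorem 4.6 therefore cannot be proved by showing that all such schemes have the form (4.4).

## 5. Transfer of Convergence Rates

Preservation of positivity propagates every linear inequality between mixtures from $t=1$ to earlier times. Regularity of the transport map can thus be deduced from a condition on the target alone. We write $\|f\|_{W^{k,p}(\mathbb P)}=\sum_{|\beta|\le k}\|\partial^\beta f\|_{L^p(\mathbb P)}$.

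**Proposition 5.1.** *Let $k\in\mathbb N$, $p\in[1,\infty]$ and $\varepsilon>0$. Use the linear scheme in one of the following settings:*

1. *$\Theta=\Theta_{\rm shift}$, $\mathbb P_{\rm ref}$ is self-decomposable, and $\log\rho\in C^{k+1}$ has bounded derivatives of orders $2,\dots,k+1$;*
2. *$\Theta=\Theta_{\rm scal}$ and $\rho(x)\propto(1+|x|^2)^{-(d+1)/2}$.*

*Suppose that all $\theta_j$ lie in a compact set $\mathcal K\subset\Theta$ and that $\rho_{\rm tar}\ge\varepsilon\sum_j|w_j|\rho_{\theta_j}$. Then $T=\Phi_1$ is a $C^k$-diffeomorphism and*

$$
\|f\circ T\|_{W^{k,p}(\mathbb P_{\rm ref})}\le C\,\|f\|_{W^{k,p}(\mathbb P_{\rm tar})},
$$

*where $C$ depends only on $\rho$, $k$, $\varepsilon$ and $\mathcal K$. In particular, a quadrature rule with worst-case error $r(N)$ on the unit ball of $W^{k,p}(\mathbb P_{\rm ref})$ is transported to one with error at most $Cr(N)$ on that of $W^{k,p}(\mathbb P_{\rm tar})$, uniformly in $J$.*

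**Proof.** In both settings the scheme preserves positivity. Applying this to the weights $w_j-\varepsilon|w_j|$ gives $\rho_t\ge\varepsilon\sum_j|w_j|\rho_{j,t}$. With $q_j=\rho_{j,t}/\rho$, we therefore have

$$
v_t=\frac{\sum_jw_jq_jv_{j,t}}{\sum_jw_jq_j},\qquad\sum_jw_jq_j\ge\varepsilon\sum_j|w_j|q_j.
$$

Put $\omega=1$ in the first setting and $\omega=(1+|x|)^{-1}$ in the second. The derivatives of $\log q_j$ of orders $1,\dots,k$ are $O(\omega)$, by the mean value theorem and by direct calculation respectively. Hence $|\partial^\beta q_j|\le C\omega q_j$ for $1\le|\beta|\le k$.

Each $v_{j,t}$ is affine with bounded gradient, and $\omega|v_{j,t}|\le C$. The quotient rule now bounds the derivatives of $v_t$ of orders $1,\dots,k$. The flow is thus global, and Grönwall's inequality bounds the same derivatives of $T$. The chain rule and $T_\sharp\mathbb P_{\rm ref}=\mathbb P_{\rm tar}$ finish the proof. ∎

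The hypothesis implies $\sum_j|w_j|\le1/\varepsilon$, so this bound does depend on the amount of cancellation in the mixture.

## 6. Conclusion and Outlook

With non-negative weights, the ODE transport to mixtures works for essentially any reference. Negative weights make the choice rigid. The linear scheme selects the self-decomposable laws under shifts and the strictly 1-stable laws once scalar scalings are added. Free choice of a regular scheme enlarges the latter class exactly to the stable laws. With matrix scalings in dimension $d\ge2$, only the Gaussian remains, and it requires paths other than the linear ones.

Three questions are left open. We have not classified nonlinear schemes for shifts alone. We do not know whether regularity can be dropped from Theorem 4.6. Finally, our theorems do not cover paths that are tailored to the entire target or that change the weights.

## A. Supporting Technical Results

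**Theorem A.1 (Cited results).**

- **(i)** (Superposition principle; Ambrosio and Crippa, 2014, Theorem 3.4.) *Let a weakly continuous family of probability measures $(\mu_t)_{t\in[0,1]}$ solve $\partial_t\mu_t+\operatorname{div}(v_t\mu_t)=0$, with $\int_0^1\!\int|v_t|(1+|x|)^{-1}\mathrm d\mu_t\,\mathrm dt<\infty$. Then the $\mu_t$ are the time marginals of a probability measure on integral curves of $v$.*
- **(ii)** (Liouville's theorem; Hartman, 1958.) *For $d\ge3$, a $C^1$ map on a connected open subset of $\mathbb R^d$ whose derivative is everywhere a positive multiple of an orthogonal matrix is the restriction of a Möbius transformation.*
- **(iii)** (Radó's theorem; Rudin, 1987, Theorem 12.14.) *A continuous function on $\mathbb C$ that is holomorphic outside its zero set is entire.*

Write $\mathcal F=\{P_\theta\mid\theta\in\overline\Theta\}$. For $\Theta_{\rm scal}$ and $\Theta_{\rm mat}$, this family is invariant under translations and positive dilations. The following lemma is the usual convergence of types.

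**Lemma A.2.** *The family $\mathcal F$ and the set of all affine images of $\mathbb P_{\rm ref}$ are weakly closed. The affine maps that preserve $\mathbb P_{\rm ref}$ form a compact group. If $\theta\mapsto P_\theta$ is injective, as it is on $\overline\Theta_{\rm scal}$, then it is a homeomorphism onto $\mathcal F$.*

**Proof.** If $b_n+M_nX$ converges in law, then $(b_n,M_n)$ is bounded. Otherwise, normalising and passing to a subsequence would give $b+MX=0$ almost surely with $(b,M)\ne0$, which is impossible for a law with a density. The closedness, compactness and continuity statements follow by taking convergent subsequences. Injectivity on $\overline\Theta_{\rm scal}$ holds because a compact group contains no map $x\mapsto b+cx$ with $c>0$ other than the identity. ∎

**Lemma A.3 (A characterisation of the Gaussian).** *Let $d\ge2$, and let $W$ be independent of $X$ and not almost surely constant. Suppose that, for every $B\in\mathbf S^d_{++}$, the law of $X+BW$ is an affine image of $\mathbb P_{\rm ref}$. Then $\mathbb P_{\rm ref}$ is Gaussian.*

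**Proof.** By Lemma A.2, the hypothesis extends to positive semidefinite $B$. Consider the finite-dimensional space of tempered distributions

$$
\mathcal T=\{\operatorname{div}(\zeta\rho)\mid\zeta\text{ an affine vector field}\},\qquad D=\dim\mathcal T.
$$

*Step 1: tangent vectors lie in $\mathcal T$.* Let $Q_n=(g_n)_\sharp\mathbb P_{\rm ref}\to\mathbb P_{\rm ref}$ weakly, with $g_n$ affine. Suppose that $(Q_n-\mathbb P_{\rm ref})/\delta_n\to\tau\ne0$ as distributions, where $\delta_n>0$. We claim that $\tau\in\mathcal T$.

Along a subsequence, $g_n$ converges to an invertible map $g$ that preserves $\mathbb P_{\rm ref}$. Replacing $g_n$ by $g_ng^{-1}$, we may assume that $g_n$ tends to the identity. Let $\mathfrak h$ be the space of affine fields with $\operatorname{div}(\zeta\rho)=0$, whose flows preserve $\mathbb P_{\rm ref}$. Let $\mathfrak m$ be a complement of $\mathfrak h$.

By the inverse function theorem, $g_n=\exp(\zeta_n)\exp(h_n)$ with $h_n\in\mathfrak h$, $\zeta_n\in\mathfrak m$ and $\zeta_n\to0$. Since $\tau\neq0$, eventually $\zeta_n\ne0$. Along a further subsequence, $\zeta_n/|\zeta_n|\to\zeta\in\mathfrak m$ and

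$$
(Q_n-\mathbb P_{\rm ref})/|\zeta_n|\to-\operatorname{div}(\zeta\rho)\ne0.
$$

The two non-zero limits must be proportional, which proves the claim.

*Step 2: one tangent vector for each direction.* For all $v$ outside a proper subspace, $Z=v\cdot W$ is not constant. Fix such a unit vector $v$. Set $Z_n=Z/n-b_n$, where $b_n\to0$ is chosen so that $\mathbb E\arctan Z_n=0$. The law $Q_n$ of $X+vZ_n$ is an affine image of $\mathbb P_{\rm ref}$, as one sees by taking $B=vv^\top/n$. Define

$$
\delta_n=\mathbb E\frac{Z_n^2}{1+Z_n^2}>0,\qquad\Gamma_n(\mathrm dz)=\frac{z^2}{\delta_n(1+z^2)}\,\mathbb P(Z_n\in\mathrm dz).
$$

A subsequence of $\Gamma_n$ converges to a probability measure $\Gamma$ on $[-\infty,\infty]$. For a Schwartz function $f$, put $h(z)=\mathbb Ef(X+vz)$. Then

$$
\frac{\langle Q_n-\mathbb P_{\rm ref},f\rangle}{\delta_n}=\int\big(h(z)-h(0)-h'(0)\arctan z\big)\frac{1+z^2}{z^2}\,\Gamma_n(\mathrm dz).
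$$

The integrand extends continuously to $[-\infty,\infty]$, so these functionals converge to a tempered distribution $\tau_v$. By the Lévy–Khintchine formula, its Fourier transform is

$$
\Psi_v(v\cdot\xi)\,\phi(\xi),\qquad\Psi_v=\Lambda_v-\gamma_v .
$$

Here $\gamma_v=\Gamma(\{\pm\infty\})$, and $\Lambda_v$ is the characteristic exponent of an infinitely divisible law on $\mathbb R$. Since $\Gamma\ne0$, the real part of $\Psi_v$ is negative almost everywhere. Hence $\tau_v\ne0$, and Step 1 gives $\tau_v\in\mathcal T$.

*Step 3: $\Delta\rho\in\mathcal T$.* Call $v$ exceptional if $\Psi_v$ is not a polynomial on any neighbourhood of zero. Suppose that $v_0,\dots,v_D$ are exceptional and pairwise non-parallel. The $\tau_{v_i}$ are linearly dependent. Dividing their Fourier transforms by $\phi$, we get

$$
\sum_{i=0}^Dc_i\Psi_{v_i}(v_i\cdot\xi)=0\quad\text{near }\xi=0,
$$

with $c_0\ne0$ after relabelling. For $i\ge1$, choose $u_i\perp v_i$ with $u_i\cdot v_0\ne0$. Applying $\partial_{u_1}\cdots\partial_{u_D}$ in the sense of distributions yields $\Psi_{v_0}^{(D)}=0$ near zero. This is a contradiction, so the exceptional vectors lie on at most $D$ lines.

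If $v$ is not exceptional, the law with exponent $\Lambda_v$ has all moments and only finitely many non-zero cumulants. Its even cumulants of order at least four are the moments of its Lévy measure, which therefore vanishes. Consequently,

$$
\tau_v=c\,\partial_v^2\rho+b\,\partial_v\rho-\gamma_v\rho,\qquad(c,\gamma_v)\ne(0,0).
$$

Test against $f(x/R)$, where $f\in C_c^\infty$ equals one near the origin, and let $R\to\infty$. Every element of $\mathcal T$ gives the limit zero, while $\tau_v$ gives $-\gamma_v$. Thus $\gamma_v=0$. Since $\partial_v\rho\in\mathcal T$, we obtain $\partial_v^2\rho\in\mathcal T$.

As $d\ge2$, some orthonormal basis avoids both the proper subspace of Step 2 and the exceptional lines. Summing over this basis gives $\Delta\rho\in\mathcal T$.

*Step 4: conclusion.* We now have $\Delta\rho=\operatorname{div}((Mx+b)\rho)$ for some matrix $M$ and vector $b$. Its Fourier transform reads

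$$
(M^\top\xi)\cdot\nabla\phi=(|\xi|^2-ib\cdot\xi)\,\phi
$$

in the sense of distributions. Since $\phi$ is continuous, we may integrate along $\xi_s=e^{sM^\top}\xi$ to find

$$
\phi(\xi_s)=\phi(\xi)\exp\int_0^s\big(|\xi_u|^2-ib\cdot\xi_u\big)\,\mathrm du.
$$

Now $|\phi|\le1$ and $\phi\ne0$ near zero, so $\int_0^\infty|\xi_u|^2\mathrm du<\infty$ for all small $\xi$. All eigenvalues of $M$ thus have negative real part. Letting $s\to\infty$ shows that $\phi$ is the exponential of a quadratic polynomial. ∎

**Proof of Theorem 4.6.** *Sufficiency.* Let $\alpha$ be the index of stability, with $\alpha=2$ in (b). Define $\psi_t(a,A)$ as the parameter of the law of

$$
t(a+AX)+(1-t^\alpha)^{1/\alpha}X'.
$$

In (a), this law lies in $\mathcal F$ by stability. In (b), $\theta\mapsto P_\theta$ is a bijection onto all possibly degenerate Gaussian laws, because $A\mapsto A\Sigma A$ is a bijection of the positive semidefinite cone for each $\Sigma\in\mathbf S^d_{++}$. By Lemma A.2, $\psi$ is a scheme. It satisfies (4.1), and it is regular because $m_t(y)=ty$ and $S_t(y)=(1-t^\alpha)^{1/\alpha}\mathrm{Id}$.

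*Necessity.* Let $\psi$ be a regular positivity-preserving scheme. Assume for contradiction that $\mathbb P_{\rm ref}$ is not stable in case (a), or not Gaussian in case (b). By Proposition 4.1, for $\theta=(a,A)\in\overline\Theta$ and $Y=a+AX$,

$$
m_t(Y)+S_t(Y)X'\sim P_{\psi_t(\theta)}\in\mathcal F.\tag{A.1}
$$

Define

$$
U=\{(t,y)\mid S_t(y)=0,\ \det Dm_t(y)\ne0\},\qquad U_t=\{y\mid(t,y)\in U\}.
$$

*Step 1: magnification.* Let $(t_n,y_n)\to(t,y)\in U$ and $0<\lambda_n\to0$, and suppose that $S_{t_n}(y_n)/\lambda_n\to S$. Put $L=Dm_t(y)$. Since $S_t$ is positive semidefinite and vanishes at $y$, we have $DS_t(y)=0$.

Apply (A.1) at time $t_n$ to $Y=y_n+\lambda_nAX$, subtract $m_{t_n}(y_n)$ and divide by $\lambda_n$. By regularity, the result converges almost surely to $LAX+SX'$. As $\mathcal F$ is closed,

$$
\operatorname{Law}(LAX+SX')\in\mathcal F\quad\text{for every admissible }A.\tag{A.2}
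$$

The constant sequence $(t_n,y_n)=(t,y)$ gives, in particular,

$$
\operatorname{Law}\big(Dm_t(y)X\big)\in\mathcal F\quad\text{for every }(t,y)\in U.\tag{A.3}
$$

*Step 2: $U$ is open in $[0,1]\times\mathbb R^d$.* Otherwise, there are points $(t_n,y_n)\to(t,y)\in U$ with $S_{t_n}(y_n)\ne0$. Take $\lambda_n$ to be the operator norm of $S_{t_n}(y_n)$ and pass to a subsequence. Then (A.2) holds with $\|S\|=1$ and $L$ invertible.

In case (a), $S=\mathrm{Id}$, and (A.3) gives $LX\overset{\rm d}=b+cX$ with $c>0$. So the law of $\sigma X+X'$ lies in $\mathcal F$ for all $\sigma>0$, and $\mathbb P_{\rm ref}$ is stable.

In case (b), multiply the random vector in (A.2) by $(LA)^{-1}$. Lemma A.3 then applies with $W=L^{-1}SX'$ and $B=A^{-1}$, and $\mathbb P_{\rm ref}$ is Gaussian. Both conclusions contradict our assumption.

*Step 3: if $U_t\ne\emptyset$, then $S_t\equiv0$.* Fix $t$ and drop it from $m$, $S$ and $\psi$. Let $\Omega$ be a connected component of the open set $U_t$. A boundary point of $\Omega$ satisfies $S=0$ but does not belong to $U_t$. Hence

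$$
\det Dm=0\quad\text{on }\partial\Omega.\tag{A.4}
$$

We distinguish three cases.

*Case (b).* Choose a ball $B\subseteq\Omega$ on which $m$ is a diffeomorphism onto its image. Let $\ell=a+\mathbb Rv$ be a line that meets $B$, and let $\theta=(a,vv^\top)$. Every $P_{a',A'}\in\mathcal F$ is equivalent to Lebesgue measure on the affine subspace $a'+\operatorname{ran}A'$.

By (4.1), $P_{\psi(\theta)}$ dominates a non-zero, non-atomic measure on the $C^1$ arc $m(\ell\cap B)$. Its support can thus have neither dimension zero nor dimension at least two, so it is a line $\ell'$. By (4.1) again, $P_{\psi(y,0)}$ is supported in $\ell'$ for almost every $y\in\ell$. By continuity, this holds for every $y\in\ell$.

Suppose that $S(z)\ne0$ for some $z$. The support of $P_{\psi(z,0)}$ then contains a line $\ell_0$. For each $x\in B$, the line $\ell$ through $z$ and $x$ must have $\ell'=\ell_0$, so $m(x)\in\ell_0$. This is impossible, since $m(B)$ is open and $d\ge2$.

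*Case (a) with $d\ge2$.* By Lemma A.2, the linear parts of the affine symmetries of $\mathbb P_{\rm ref}$ preserve some inner product. By (A.3), $Dm(y)$ is a positive multiple of such a linear part for every $y\in\Omega$. So $m$ is conformal on $\Omega$ for this inner product.

If $d\ge3$, then $m|_\Omega$ is a Möbius transformation by Theorem A.1(ii). Its Jacobian determinant is bounded away from zero on bounded sets, so (A.4) forces $\Omega=\mathbb R^d$.

If $d=2$, then $m$ or its complex conjugate is holomorphic on $\Omega$. Its complex derivative has modulus $|\det Dm|^{1/2}$. Extended by zero outside $\Omega$, this derivative is continuous by (A.4), and hence entire by Theorem A.1(iii). The complement of $\Omega$ is therefore discrete, and $S\equiv0$ by continuity.

*Case (a) with $d=1$.* It suffices to show that $m''=0$ on $\Omega$. Then $m'$ is a non-zero constant there, and (A.4) gives $\Omega=\mathbb R$.

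Suppose that $c=m''(y)/(2m'(y))\ne0$ for some $y\in\Omega$. Choose $\delta>0$ with $[y-\delta,y+\delta]\subset\Omega$, and set

$$
Y=y+\lambda X,\qquad Z_\lambda=\frac{m(Y)+S(Y)X'-m(y)}{\lambda\,m'(y)}.
$$

If $m'(y)<0$, then $\mathcal F$ is invariant under reflection by (A.3). For either sign, (A.1) thus shows that the law of $Z_\lambda$ lies in $\mathcal F$. Since $Z_\lambda\to X$ as $\lambda\to0$, Lemma A.2 gives

$$
Z_\lambda\overset{\rm d}=b_\lambda+(1+s_\lambda)X,\qquad b_\lambda,s_\lambda\to0.\tag{A.5}
$$

Let $f\in C_c^\infty(\mathbb R)$. For $f(Z_\lambda)$ to be non-zero, $m(Y)+S(Y)X'$ must lie in an interval $I_\lambda$ of length $O(\lambda)$. By (T2) and (4.1), the probability that this happens together with $|Y-y|>\delta$ is

$$
\int_{|x-y|>\delta}P_{\psi(x,0)}(I_\lambda)\,\rho_{y,\lambda}(x)\,\mathrm dx\le o(1)\,P_{\psi(0,1)}(I_\lambda)=o(\lambda).
$$

On the event $|Y-y|\le\delta$, we have $S(Y)=0$ and $|Z_\lambda|\ge c_0|X|$ for some $c_0>0$. Only a bounded range of $X$ therefore contributes, and there $Z_\lambda=X+\lambda cX^2+o(\lambda)$ uniformly. It follows that

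$$
\mathbb Ef(Z_\lambda)=\mathbb Ef(X)+\lambda c\,\mathbb E[X^2f'(X)]+o(\lambda).
$$

Expanding the same expectation by means of (A.5), we obtain

$$
\mathbb E\big[(b_\lambda+s_\lambda X-\lambda cX^2)f'(X)\big]=o\big(|b_\lambda|+|s_\lambda|+\lambda|c|\big).
$$

Normalise the coefficient vector, which does not depend on $f$, and pass to a convergent subsequence. This gives a non-zero polynomial $p$ of degree at most two with $\int pf'\rho=0$ for all $f\in C_c^\infty(\mathbb R)$. Hence $p\rho$ is a non-zero constant. As $\rho$ is positive and integrable, it is a Cauchy density. It is then stable, contrary to our assumption.

*Step 4: connectedness.* The set $E=\{t\in[0,1]\mid S_t\equiv0\}$ is closed, contains $1$ and does not contain $0$. Let $t\in E$. Then $(m_t)_\sharp\mathbb P_{\rm ref}=P_{\psi_t(0,\mathrm{Id})}$ has a density. By Sard's theorem, $\det Dm_t$ is non-zero somewhere, so $U_t\ne\emptyset$. By Step 2, $U_{t'}\ne\emptyset$ for all $t'$ near $t$, and Step 3 puts these $t'$ in $E$. Thus $E$ is also open, which contradicts the connectedness of $[0,1]$.

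This proves necessity. The last assertion of the theorem follows from Proposition 4.1. ∎
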